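\documentclass[11pt,a4paper,reqno]{amsart}
\usepackage{amsmath,amsthm,amssymb,enumitem,hyperref}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\Ch}{Ch}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\dist}{dist}

\begin{document}
\title[Large Solutions in High Dimension]{Large Solutions in
High-Dimensional Convex Domains with Concave Weights and Moderate Discount:
A Cheeger Formula, Its Sharp Error, and the Optimal Feedback}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We determine the high-dimensional behavior of large solutions of
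\[
-\Delta u+b(x)\,h(|\nabla u|)+a(x)\,u=f(x)\quad\text{in }\Omega\subset\R^N .
\]
Here $\Omega$ is any bounded convex domain, $h$ is convex and comparable to
$s^q$ with $q>1$, the weights $a,b$ are positive and concave, and $f\ge0$ is
bounded. Let $\Ch(\Omega)$ be the Cheeger constant and let $k$ be its product
with the inradius. If the discount and the source are small on explicit
scales, then on a homothetic core of $\Omega$ every large solution agrees
with an isoperimetric quantity $U$ up to a relative error $O(k^{-1/2})$,
uniformly in $N$ and $\Omega$. For $b=1$ and constant $a$, one has
$U=h^*(\Ch(\Omega))/a$. The exponent $1/2$ is optimal in this class of
Hamiltonians, and the formula fails to be asymptotically exact if $k$ stays
bounded. Every convex body in John's position has $k\ge\sqrt N/e$. The main
tool is a dimension-free gradient form of the max-flow min-cut theorem: there
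is a convex $1$-Lipschitz function whose Laplacian is at least
$(1-Ck^{-1/2})\Ch(\Omega)$ throughout $\Omega$. For constant weights,
$q\le2$ and $h''\lesssim s^{q-2}$, we also show that optimal controls in this
regime are asymptotically independent of $h$. They have speed $\Ch(\Omega)$
and follow the logarithmic gradient of the first Dirichlet eigenfunction.
\end{abstract}
\maketitle

\section{Introduction}

\subsection{Background and State of the Art}

Consider the equation
\begin{equation}\label{E}
-\Delta u+b(x)\,h(|\nabla u|)+a(x)\,u=f(x)\quad\text{in }\Omega\subset\R^N .
\end{equation}
A solution is called \emph{large} if it tends to $+\infty$ at
$\partial\Omega$. Lasry and Lions \cite{LL} studied smooth domains with
$b=1$, constant $a$ and $h(s)=s^q$. For $1<q\le2$ they proved that there is a
unique large solution, and that it is the least discounted cost of keeping a
Brownian particle inside $\Omega$. For $q>2$ this role passes to the maximal
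solution, which is bounded. Later work described the boundary behavior
\cite{BG,PV}, convexity \cite{ALL}, isoperimetric bounds for the ergodic
problem \cite{FGMP}, and non-Markovian constraints \cite{LT}.

Our starting point is the article of Covei \cite{Covei}. It considers
\eqref{E} with a general convex $h$ and with weights that behave like powers
of $d(x)=\dist(x,\partial\Omega)$. Its applications are posed in boxes and
simplices, where $N$ counts products or assets, and it lists corners and high
dimensions among the open directions. It also proposes to read $u$ as a free
energy. This leads to our question: \emph{what does a state constraint cost
when $N$ is large, and how should it be enforced?}

There is a classical answer in one case. If $h(s)=s^2$, $b=1$, $f=0$ and
$a\to0$, the Hopf--Cole transformation gives $au\to\lambda_1(\Omega)$, the
first Dirichlet eigenvalue. This eigenvalue is related to the Cheeger constant
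\[
\Ch(\Omega)=\inf\{P(E)/|E|:\ E\subset\Omega,\ |E|>0\},
\]
where $P$ is the perimeter. Convex domains satisfy
$\Ch^2\le4\lambda_1\le\pi^2\Ch^2$ \cite{Cheeger,Parini,Brasco}; see
\cite{Naor} for uses of this equivalence in high dimension. Ftouhi
\cite{Ftouhi} observed that the first inequality is asymptotically sharp for
balls as $N\to\infty$.

\subsection{Limitations of Existing Results}

\textbf{Limitation 1: Boundary profiles.} In the unit ball, the blow-up
profile is found by neglecting $(N-1)u'$ against $u''$. This requires
$d\ll1/N$, so the profile says little about the interior cost.

\textbf{Limitation 2: No linearization.} For general $h$ there is no
Hopf--Cole transformation. The optimal drift need not be a gradient, and no
Rayleigh quotient gives the cost.

\textbf{Limitation 3: Numerical theory.} The multilevel Picard theory of
\cite{HJK} assumes a Lipschitz dependence on the gradient, which excludes
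\eqref{E}. A version for drift control in the orthant is given in
\cite{Zhong}. We know of no earlier result that identifies the leading term
of $u$, uniformly in the dimension, for general convex domains and
nonquadratic $h$.

\subsection{The High-Dimensional Framework}

Let $r$ be the inradius of $\Omega$. The relevant parameter is the
\emph{effective dimension}
\[
k=r\,\Ch(\Omega).
\]
It equals $N$ for a ball and is close to $1$ for a thin slab. Reflection at
the boundary of a set $E$ requires an average push of $P(E)/|E|$ per unit
time. We show that, when $k$ is large, the push $\Ch(\Omega)$ can be delivered
at a nearly constant rate, and that no strategy needs appreciably less. The
Hamiltonian then enters only through the price of this one speed.

\subsection{Main Contributions}

Throughout, $\Omega$ is bounded and convex, $h$ is convex and comparable to
$s^q$, the weights are positive and concave, and $f\ge0$ is bounded.

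\begin{enumerate}[label=(\arabic*)]
\item \textbf{Cheeger formula} (Theorem~\ref{thm:main}). On a core of
$\Omega$, we identify $u$ up to a relative error $O(k^{-1/2})$, plus explicit
terms for the discount and the source. We assume
$\sup a\cdot\operatorname{diam}\Omega\le\Ch(\Omega)$.
\item \textbf{Convex calibration} (Theorem~\ref{thm:cal}). Isoperimetric
lower bounds with concave densities are certified by gradients of convex
functions, with a dimension-free loss.
\item \textbf{Sharpness} (Theorem~\ref{thm:sharp}). The exponent $1/2$ cannot
be improved in our class of Hamiltonians, and $k\to\infty$ is necessary.
\item \textbf{Universal feedback} (Theorem~\ref{thm:control}). For constant
weights, $q\le2$ and $h''\lesssim s^{q-2}$, optimal controls are close to the
Hopf--Cole feedback when the error in (1) is small. In this sense the
free-energy picture becomes exact for nonquadratic $h$.
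\end{enumerate}

\subsection{Methodology}

\begin{description}
\item[Phase 1: Barriers.] The upper bound uses functions of the distance to a
Cheeger set, as in the tube comparison of Heintze and Karcher \cite{HK}. We
slide this set through the domain to reach a given point.
\item[Phase 2: A gradient-constrained equation.] The continuous max-flow
min-cut theorem \cite{Strang,Grieser} gives a field $Z$ with $|Z|\le1$ and
$\operatorname{div}Z\ge\Ch(\Omega)$. A subsolution of \eqref{E} requires $Z$
to be a gradient, and this is the main difficulty. Our candidate is a convex
solution $w$ of a regularized singular ergodic control problem, of the type
studied by Hynd \cite{Hynd}.
\item[Phase 3: Concentration.] A Hessian estimate and the Brascamp--Lieb
inequality show that $|\nabla w|$ concentrates just below $1$ under a suitable
measure $e^{-\kappa w}dx$. Testing the isoperimetric inequality on this
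measure bounds the ergodic constant. Hessian bounds and concentration have
been combined in convex control, for a different purpose, by Jackson and
Lacker \cite{JL}.
\end{description}

\subsection{Structure of the Paper}

Section~\ref{sec:frame} states the assumptions and results, and
Section~\ref{sec:geo} contains the geometric tools. The calibration is built
in Section~\ref{sec:cal}. Section~\ref{sec:asym} proves the formula and its
sharpness. Section~\ref{sec:control} treats optimal controls, and
Section~\ref{sec:app} gives examples.

\section{Mathematical Framework and Assumptions}\label{sec:frame}

\begin{assumption}[Domain]\label{A1}
$\Omega\subset\R^N$, $N\ge2$, is nonempty, open, bounded and convex, with
inradius $r$ and diameter $R$.
\end{assumption}

\begin{assumption}[Hamiltonian]\label{A2}
The function $h$ is convex on $[0,\infty)$, and $l_1s^q\le h(s)\le l_2s^q$ for
some $q>1$ and $l_1,l_2>0$.
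\end{assumption}

\begin{assumption}[Weights and source]\label{A3}
The weights $a,b:\Omega\to(0,\infty)$ are concave, with suprema
$\bar a,\bar b$. The source $f$ is bounded, continuous and nonnegative.
\end{assumption}

\begin{remark}[The class of weights]
We allow $a=a_0d^\alpha$ and $b=d^\beta$ with $\alpha,\beta\in[0,1]$. Other
exponents are not covered. The weights in \cite{Covei} are assumed convex. We
use concavity, which permits a positive weight to vanish on the boundary and
makes the running cost $b(x)h^*(|\xi|/b(x))$ jointly convex. No result of
\cite{Covei} is used below.
\end{remark}

A \emph{subsolution} satisfies \eqref{E} with $\le$ in place of $=$. Let $u_*$
and $u^*$ be the pointwise suprema of all subsolutions in
$C^2(\overline\Omega)$ and in $C^2(\Omega)$, respectively. Every large
solution $u\in C^2(\Omega)$ satisfies
\[
0\le u_*\le u\le u^* .
\]
Indeed, if $v$ is a bounded subsolution, then $v-u$ has an interior maximum,
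and there $a(v-u)\le0$. The same inequalities hold for any classical solution
that dominates the smooth subsolutions, such as the maximal solution of
\cite{LL} for $q>2$. We estimate $u_*$ and $u^*$, so we need no existence or
uniqueness theorem.

Put $p=q/(q-1)$ and $h^*(s)=\sup_{y\ge0}(sy-h(y))$. Let $\mathcal K$ be the
family of nonempty open convex subsets of $\Omega$. For $K\in\mathcal K$, write
$a_K=\inf_Ka$ and $b_K=\inf_Kb$, and define
\begin{equation}\label{U}
J(K)=\frac{b_K}{a_K}\,h^*\!\Big(\frac{\Ch(K)}{b_K}\Big),\qquad
U=\inf_{K\in\mathcal K}J(K),
\end{equation}
with $J(K)=\infty$ if $a_Kb_K=0$. The error is measured by
\begin{equation}\label{Theta}
\omega=\frac{\bar aR}{\Ch(\Omega)},\qquad
\Theta=k^{-1/2}+\omega+\frac{\|f\|_\infty}{\bar aU}.
\end{equation}
Unless stated otherwise, constants $c,C>0$ depend only on $q,l_1,l_2$, and
$C_\delta$ depends also on $\delta$. They never depend on $N$, $\Omega$, $a$,
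$b$ or $f$.

\subsection{Statement of Main Results}

\begin{theorem}[Cheeger formula]\label{thm:main}
Let Assumptions~\ref{A1}--\ref{A3} hold, and let $\omega\le1$. There is a point
$x_\circ\in\Omega$ such that, for every $\delta\in(0,1)$,
\begin{align}
u_*&\ge(1-C\Theta)\,U&&\text{in }\Omega,\label{lower}\\
u^*&\le(1+C_\delta\Theta)\,U&&\text{in }
\Omega^{\delta}:=\delta x_\circ+(1-\delta)\Omega.\label{upper}
\end{align}
In particular, every large solution satisfies $|u/U-1|\le C_\delta\Theta$ in
$\Omega^\delta$. If $\Omega$ is centrally symmetric, $x_\circ$ may be taken to
be its center.
\end{theorem}

For $b=1$ and constant $a$, the formula reads $au\approx h^*(\Ch(\Omega))$.
The field $x-x_0$, with $x_0\in\Omega$, shows that $\Ch(\Omega)\ge N/R$. Hence
$\Theta=O(N^{-1/2})$ whenever $R$, $1/r$, $\bar a$, $\bar b$ and
$\|f\|_\infty$ stay bounded as $N\to\infty$.

\begin{theorem}[Convex calibration]\label{thm:cal}
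Let Assumption~\ref{A1} hold, and let $S>0$. Suppose that
$\Psi_1,\Psi_2:\Omega\to[0,S]$ are concave and that
\begin{equation}\label{hyp}
\Ch(K)\ge\inf_K\Psi_1+\inf_K\Psi_2\quad\text{for all }K\in\mathcal K .
\end{equation}
Then there is a convex $w\in C^\infty(\R^N)$ with
\[
|\nabla w|\le1\ \text{ in }\R^N,\qquad
\Delta w\ge\Psi_1+\Psi_2-C\sqrt{S/r}\ \text{ in }\Omega,
\]
where $C$ is an absolute constant. In particular, one can achieve
$\Delta w\ge(1-Ck^{-1/2})\Ch(\Omega)$ in $\Omega$.
\end{theorem}

By the divergence theorem, no $1$-Lipschitz function has
$\inf_\Omega\Delta w>\Ch(\Omega)$.

\begin{theorem}[Sharpness]\label{thm:sharp}
Let $b=1$ and $f=0$.
\begin{enumerate}[label=\textup{(\roman*)}]
\item There is a convex $h$ with $s^2/2\le h(s)\le s^2$ with the following
property. For $a=1$ and the unit ball in dimension $N=16^j$, $j\ge1$, one has
$u_*\ge(1+N^{-1/2}-4/N)\,U$. Here $k=N$ and $\Theta=N^{-1/2}+2/N$.
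\item Let $h(s)=s^2$, let $a$ be constant, and let $\omega\le1/2$. In every
bounded convex domain, $u_*\ge(1-2\omega)(1+k^{-2}e^{-k-1})\,U$.
\end{enumerate}
\end{theorem}

Consider a sequence of problems with constant weights, $f=0$ and
$\omega\to0$. By Theorems~\ref{thm:main} and~\ref{thm:sharp}, the formula is
asymptotically exact for every admissible $h$ if and only if $k\to\infty$.

For the last result, a progressively measurable control $\xi$ is
\emph{admissible} if the solution of $dX_t=\xi_t\,dt+\sqrt2\,dW_t$, $X_0=x$,
stays in $\Omega$ almost surely. For $b=1$ and constant $a$, its cost is
$\mathbb E\int_0^\infty e^{-at}\big(h^*(|\xi_t|)+f(X_t)\big)dt$. Let $\phi>0$
be the first Dirichlet eigenfunction of $\Omega$.

\begin{theorem}[Universal feedback]\label{thm:control}
In Theorem~\ref{thm:main}, let $b=1$, let $a$ be constant, and let $q\le2$.
Assume that $h\in C^2(0,\infty)$ and $h''(s)\le l_3s^{q-2}$. Let $u$ be a large
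solution and $x\in\Omega^\delta$. The feedback
$-h'(|\nabla u|)\nabla u/|\nabla u|$ is admissible and costs at most $u(x)$.
Every admissible control that costs at most $u(x)$, and hence every optimal
control, satisfies
\[
\mathbb E\int_0^\infty ae^{-at}\Big[\big(|\xi_t|-\Ch(\Omega)\big)^2
+\big|\xi_t-2\nabla\log\phi(X_t)\big|^2\Big]dt
\le C_\delta\,\Theta\,\Ch(\Omega)^2 .
\]
Here $C_\delta$ depends also on $l_3$.
\end{theorem}

\section{Geometric Preliminaries and Barrier Construction}\label{sec:geo}

\subsection{Known Facts}

Let $K,K'$ be nonempty bounded open convex sets. The Cheeger constant
decreases under inclusion and is homogeneous of degree $-1$. We use four
further facts.

\begin{enumerate}[label=(F\arabic*)]
\item By the coarea formula, $\int|\nabla\psi|\ge\Ch(K)\int\psi$ for
$0\le\psi\in W^{1,1}_0(K)$.
\item The infimum defining $\Ch(K)$ is attained by a convex set of class
$C^{1,1}$, whose closure we denote by $E_K$. The sum of the principal
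curvatures of $\partial E_K$ is at most $\Ch(K)$ almost everywhere
\cite{AC,ACC}.
\item For $\theta\in[0,1]$,
$\Ch((1-\theta)K+\theta K')\le(1-\theta)\Ch(K)+\theta\Ch(K')$. Indeed,
$1/\Ch$ is concave. This follows from the Brunn--Minkowski inequality for the
first eigenvalue of the $m$-Laplacian \cite{CCS}, because that eigenvalue
tends to $\Ch$ as $m\downarrow1$ \cite{KF}.
\item If $\mu=e^{-V}dx$ is a probability measure on $\R^N$ with $D^2V>0$, then
$\Var_\mu(g)\le\int\langle(D^2V)^{-1}\nabla g,\nabla g\rangle\,d\mu$ for
bounded $g\in C^1$. Also, $\log\phi$ is concave. Both results are in \cite{BL}.
\end{enumerate}
A convex set $E\subset\overline\Omega$ satisfies $|E|\le rP(E)$, so (F2) gives
$k\ge1$.

\subsection{Barriers Around Convex Sets}

Let $E$ be a $C^{1,1}$ convex body whose principal curvatures $\kappa_i$ have
sum at most $\sigma$ almost everywhere. Put $\rho=\dist(\cdot,E)$. Then
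\begin{equation}\label{rho}
\Delta\rho=\sum_i\frac{\kappa_i}{1+\rho\kappa_i}\le\sigma
\quad\text{a.e.\ outside }E .
\end{equation}

\begin{lemma}[Tube barrier]\label{lem:tube}
Suppose that $E+\overline B_\tau\subset\Omega$. Let $\Phi\in C^2[0,\tau)$ be
convex, with $\Phi(0)=\Phi'(0)=0$ and $\Phi'(\tau-)=\infty$. For
$v\in C^2(\Omega)$, the function $v-\Phi(\rho)$ attains its maximum over
$\{\rho<\tau\}$. At every maximum point,
\[
|\nabla v|=\Phi'(\rho),\qquad\Delta v\le\Phi''(\rho)+\sigma\Phi'(\rho).
\]
\end{lemma}

\begin{proof}
The function $v$ is Lipschitz on the closed tube. Since $\Phi'(\tau-)=\infty$,
the difference decreases along outward normal rays when $\rho$ is near $\tau$.
Hence the maximum is attained. The function $\Phi(\rho)$ is locally $C^{1,1}$,
and \eqref{rho} gives $\Delta\Phi(\rho)\le\Phi''(\rho)+\sigma\Phi'(\rho)$
almost everywhere. The right side is continuous, so Bony's maximum principle
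\cite{Bony} gives the claim.
\end{proof}

\subsection{The Effective Dimension}

\begin{proposition}\label{prop:k}
There is an absolute constant $C$ such that, under Assumption~\ref{A1},
\[
k^2+e^{-k-1}\le4r^2\lambda_1(\Omega)\le k^2+Ck^{4/3}.
\]
If $\Omega$ is in John's position, that is, if its inscribed ellipsoid of
largest volume is a ball, then $k\ge\sqrt N/e$.
\end{proposition}

\begin{proof}
We may assume that $r=1$ and $B_1(0)\subset\Omega$.

\textbf{Step 1: Lower bound.} Normalize $\int\phi^2=1$. Put
$g=2|\nabla\phi|/\phi$ and $s=\int g\phi^2$. Then $s\ge k$ by (F1), and
$\int(g-s)^2\phi^2=4\lambda_1-s^2$. Since $d$ is concave, $v=e^{-(s+1)d}$
satisfies $\Delta v\ge(s+1)^2v$ in distributions, while $|\nabla v|=(s+1)v$.
Testing with $\phi^2$ and using $v\le1$, we find
\[
\int v\phi^2\le\int(g-s)v\phi^2
\le(4\lambda_1-s^2)^{1/2}\Big(\int v\phi^2\Big)^{1/2}.
\]
As $d\le1$, it follows that $4\lambda_1\ge s^2+e^{-s-1}\ge k^2+e^{-k-1}$.

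\textbf{Step 2: Upper bound.} Take $\tau=k^{-2/3}/2$, $E=(1-\tau)E_\Omega$,
$\sigma=k/(1-\tau)$ and $\nu=\pi/\tau$. Then $E+B_\tau\subset\Omega$. The
function
\[
\varphi(\rho)=e^{-\sigma\rho/2}\Big(\cos\nu\rho+\frac{\sigma}{2\nu}\sin\nu\rho\Big)
\]
decreases on $[0,\tau]$, has $\varphi'(0)=0$, and vanishes at some
$\tau_0<\tau$. By \eqref{rho},
$-\Delta\varphi(\rho)\le(\sigma^2/4+\nu^2)\varphi(\rho)$ on $\{\rho<\tau_0\}$.
The Rayleigh quotient gives $4\lambda_1\le\sigma^2+4\nu^2\le k^2+Ck^{4/3}$.

\textbf{Step 3: John's position.} John's theorem \cite{Ball} provides unit
vectors $n_i$ and numbers $c_i>0$ with $x\cdot n_i\le1$ on $\Omega$,
$\sum c_in_i=0$ and $\sum c_i\,n_i\otimes n_i=I$. Let
$Z=\sum c_ie^{x\cdot n_i-1}n_i$. In $\Omega$ we have $|Z|^2\le\sum c_i=N$, and
Jensen's inequality gives $\operatorname{div}Z\ge N/e$. The divergence theorem
now yields $\Ch(\Omega)\ge\sqrt N/e$.
\end{proof}

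\section{Convex Calibrations}\label{sec:cal}

In this section all constants $C$ are absolute. We first work in the whole
space.

\begin{proposition}\label{prop:cal}
Let $\Psi:\R^N\to\R$ be concave and $\eta$-Lipschitz, with $\Psi\to-\infty$ at
infinity. Suppose that
\begin{equation}\label{iso}
\int\Psi\psi\le\int|\nabla\psi|
\end{equation}
for all compactly supported Lipschitz functions $\psi\ge0$. Then there is a
smooth convex $w$ with $|\nabla w|\le1$ and $\Delta w\ge\Psi-C\sqrt\eta$ in
$\R^N$.
\end{proposition}

\begin{proof}
There are six steps.

\textbf{Step 1: Scaling and smoothing.} Let $m=\max\Psi$. If $m\le C\sqrt\eta$,
take $w=0$. Otherwise replace $\Psi$ by $\Psi(\cdot/m)/m$, which changes $\eta$
into $\eta/m^2$, and translate. We may thus assume that $\Psi(0)=\max\Psi=1$
and that $\eta$ is below any prescribed absolute constant. By mollifying
$\sup_y\{\Psi(y)-\frac12\eta^{3/2}|x-y|^2\}$, we obtain a smooth concave $F$
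with
\begin{equation}\label{F}
F\le1,\quad|F-\Psi|\le\sqrt\eta,\quad|\nabla F|\le\eta,\quad
D^2F\ge-\eta^{3/2}I .
\end{equation}

\textbf{Step 2: An auxiliary ergodic equation.} We construct $c_*\in\R$ and a
smooth, convex, coercive function $w$ with bounded Hessian such that
\begin{equation}\label{erg}
z:=1-|\nabla w|^2>0,\qquad\Delta w=F+c_*+\frac\eta z\quad\text{in }\R^N .
\end{equation}
The bounds in this step may depend on $N$ and $\eta$.

Let $H(P)=\eta/(1-|P|^2)$ for $|P|<1$, and $H=\infty$ elsewhere. Put
$\ell_n(\xi)=H^*(\xi)+|\xi|^2/(2n)$ and $H_n=\ell_n^*$. The functions $H_n$ are
finite, even and coercive, and they increase to $H$. Since $D^2H\ge2\eta I$,
the Hessians of the $\ell_n$ are bounded uniformly in $n$. Define
\[
w_n(x)=\inf_\xi\mathbb E\int_0^\infty e^{-t/n}\big(\ell_n(\xi_t)-F(X_t)\big)dt,
\qquad X_t=x+\int_0^t\xi_s\,ds+\sqrt2\,W_t .
\]
Standard control theory \cite{FS,Krylov} gives
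\begin{equation}\label{wn}
w_n/n-\Delta w_n+H_n(\nabla w_n)=-F .
\end{equation}
To apply that theory, first restrict $\xi$ to a ball. The resulting value
function is $n\eta$-Lipschitz. For a large ball the restriction is therefore
inactive in the Bellman equation, and the verification theorem removes it.

The running cost is jointly convex, so $w_n$ is convex. Started from $x\pm y$,
the controls $\xi_t\mp e^{-t}y$ produce the paths $X_t\pm e^{-t}y$. Comparing
their costs gives $0\le D^2w_n\le\Lambda_0 I$, with $\Lambda_0$ independent of
$n$. Moreover $w_n/n\ge-2$, and the feedback $\xi=-X$ bounds $w_n(0)/n$ from
above. By \eqref{wn},
\[
H_n(\nabla w_n)\le N\Lambda_0+2-F .
\]
Along a subsequence, $w_n-w_n(0)\to w$ in $C^1_{\rm loc}$, and $w_n/n\to c_*$
locally uniformly. The last inequality gives $H(\nabla w)<\infty$, so $z>0$.
We may pass to the limit in \eqref{wn} to obtain \eqref{erg}, and Schauder
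theory makes $w$ smooth.

Since $\Delta w\ge0$, equation \eqref{erg} shows that $z\to0$ at infinity. Let
$x_j$ minimize $w+|x|^2/(2j)$. Then $\nabla w(x_j)=-x_j/j$, and the
monotonicity of $\nabla w$ gives $|\nabla w(x_j)|\le|\nabla w(0)|<1$. Hence
$(x_j)$ is bounded, and its limit points minimize $w$. The set of minimizers is
bounded, because $z=1$ on it. So $w$ is coercive, and we normalize $\min w=0$.

By \eqref{F} and \eqref{erg}, it remains to prove that $c_*\ge-C\sqrt\eta$. We
assume from now on that $c_*<0$.

\textbf{Step 3: A dimension-free Hessian estimate.} Let $A=D^2w\ge0$ and
$|A|^2=\tr A^2$. We claim that
\begin{equation}\label{hess}
|A|^2\le4\eta+\sqrt\eta\,z .
\end{equation}
Put $\gamma=2\eta/z^2$ and $\mathcal L=\Delta-\gamma\nabla w\cdot\nabla$.
Differentiating \eqref{erg} gives $\mathcal L\nabla w=\nabla F$ and
$\mathcal LA=D^2F+A\,D^2H(\nabla w)\,A$. Since $D^2H(\nabla w)\ge\gamma I$, we
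obtain
\begin{equation}\label{boch}
\big|\mathcal Lz+2|A|^2\big|\le2\eta,\qquad
\mathcal L|A|^2\ge2\gamma\tr A^3-2\eta^{3/2}\tr A .
\end{equation}
Also $\mathcal Lw\le\tr A\le1+\eta/z$. For $0<\theta<\eta^{3/2}$, the function
$Y=|A|^2-\sqrt\eta\,z-\theta w$ attains its maximum. At a maximum point,
$\mathcal LY\le0$ gives
\begin{equation}\label{max}
2\gamma\tr A^3+2\sqrt\eta\,(|A|^2-\eta)\le3\eta^{3/2}\tr A .
\end{equation}
If $z\ge\eta$ there, then $\tr A\le2$, and so $|A|^2\le4\eta$. Suppose instead
that $z<\eta$ and $|A|^2\ge\eta$. Then $\tr A\le2\eta/z$. Multiplying
\eqref{max} by $\tr A$ and using $|A|^4\le\tr A\,\tr A^3$, we get
\[
\frac{4\eta}{z^2}|A|^4\le3\eta^{3/2}\,\frac{4\eta^2}{z^2},
\]
and again $|A|^2\le4\eta$. Thus $Y\le4\eta$ everywhere. Letting $\theta\to0$
proves \eqref{hess}.

\textbf{Step 4: Choice of a Gibbs measure.} Put $\eps=M\sqrt\eta$, where the
absolute constant $M\ge7$ will be fixed in Step~5. By Step~1 we may assume that
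$5\eps<1$ and $\eta\le1/320$. From \eqref{erg},
\begin{equation}\label{inside}
0\le\Delta w\le\Psi+c_*+2\sqrt\eta\quad\text{on }\{z\ge\eps\}.
\end{equation}
In particular, this set is compact and $\Psi\ge-1/4$ on it.

For $\kappa>0$, let $\mu_\kappa$ be the probability measure proportional to
$e^{-\kappa w}dx$. The number $\mu_\kappa(z\ge3\eps)$ is continuous in
$\kappa$ and tends to $0$ as $\kappa\to0$. It tends to $1$ as
$\kappa\to\infty$, since $\mu_\kappa$ concentrates near the minimizers of $w$.
Choose $\kappa$ so that $\mu=\mu_\kappa$ satisfies
\begin{equation}\label{median}
\mu(z\ge3\eps)=\tfrac12 ,
\end{equation}
and let $\varrho$ be the density of $\mu$.

We claim that $\kappa\ge1/10$. The function
$\psi=\min\{1,(4\Psi+2)_+\}\,\varrho$ has $\int\psi\ge1/2$. Therefore
\[
\int|\nabla\psi|\le\kappa\int\psi+4\eta\le(\kappa+8\eta)\int\psi .
\]
On the support of $\psi(2\,\cdot)$, concavity gives
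$\Psi(x)\ge\frac12(\Psi(0)+\Psi(2x))\ge\frac14$. Applying \eqref{iso} to
$\psi(2\,\cdot)$ yields $\frac14\le2(\kappa+8\eta)$, which proves the claim.

\textbf{Step 5: Concentration of the gradient.} Define a convex $C^{1,1}$
function $g$, with $0\le g'\le1$, by
\[
g(s)=\begin{cases}
0,&s\le\eps,\\
(s-\eps)^2/(8\eps),&\eps\le s\le5\eps,\\
s-3\eps,&s\ge5\eps .
\end{cases}
\]
Let $Q=\langle A\nabla w,\nabla w\rangle\ge0$. Since $\nabla z=-2A\nabla w$,
\[
\Delta z-\kappa\nabla w\cdot\nabla z=\mathcal Lz+2(\kappa-\gamma)Q .
\]
On $\{z\ge\eps\}$ we have $\gamma\le2/M^2\le1/20$, so $2(\kappa-\gamma)\ge1/10$.
The field $g'(z)\varrho\nabla z$ is Lipschitz and compactly supported.
Integrating its divergence and using \eqref{boch} and \eqref{hess}, we obtain
\begin{equation}\label{B}
\int g''(z)|\nabla z|^2d\mu+\frac1{10}\int g'(z)\,Q\,d\mu
\le B:=10\eta+2\sqrt\eta\int z\,d\mu .
\end{equation}
Next, apply (F4) to the potential $\kappa w+\theta|x|^2/2$ and let
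$\theta\to0$. Since
$\langle(\kappa A+\theta I)^{-1}A\nabla w,A\nabla w\rangle\le Q/\kappa$, this
gives
\[
\Var_\mu\big(g(z)\big)\le\frac4\kappa\int g'(z)^2\,Q\,d\mu\le400B .
\]
By \eqref{median}, $g(3\eps)=\eps/2$ is a median of $g(z)$. A median lies
within one standard deviation of the mean, so
\[
\Sigma^2:=\int\big(g(z)-\eps/2\big)^2d\mu\le800B .
\]
On the other hand, $z\le g(z)+3\eps$ gives
$B\le10\eta+2\sqrt\eta\,(4\eps+\Sigma)$. Together, these two inequalities imply
\begin{equation}\label{Sigma}
\Sigma^2+B\le CM\eta=C\eps^2/M ,
\end{equation}
with $C$ independent of $M$. Outside $\{2\eps\le z\le4\eps\}$ we have
$|g(z)-\eps/2|\ge3\eps/8$. By Chebyshev's inequality, we can fix $M$ so large
that
\begin{equation}\label{shell}
\mu(2\eps\le z\le4\eps)\ge\tfrac12 .
\end{equation}

\textbf{Step 6: Testing the isoperimetric inequality.} Let
\[
\chi=\min\{1,(2-|z/\eps-3|)_+\},\qquad\varphi=\chi\sqrt\varrho .
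\]
These functions are supported in $\{\eps\le z\le5\eps\}$. By \eqref{shell},
$\int\varphi^2\ge1/2$. By \eqref{B} and \eqref{Sigma},
$\int|\nabla\chi|^2d\mu\le4B/\eps\le C\sqrt\eta$. An integration by parts gives
\[
4\int|\nabla\varphi|^2
=\int\big(2\kappa\Delta w-\kappa^2|\nabla w|^2\big)\varphi^2
+4\int|\nabla\chi|^2d\mu .
\]
Put $\kappa'=\kappa\sqrt{1-5\eps}$, so that $\kappa|\nabla w|\ge\kappa'$ on the
support of $\varphi$. Apply \eqref{iso} to $\varphi^2$, then Young's
inequality, then \eqref{inside}:
\begin{align*}
2\kappa'\int\Psi\varphi^2
&\le4\int|\nabla\varphi|^2+\kappa'^2\int\varphi^2\\
&\le2\kappa\int\big(\Psi+c_*+2\sqrt\eta\big)\varphi^2+C\sqrt\eta .
\end{align*}
We have $\Psi\le1$ and $0\le\kappa-\kappa'\le5\eps\kappa$. Dividing by
$2\kappa\int\varphi^2\ge1/10$ gives $-c_*\le5\eps+C\sqrt\eta\le C\sqrt\eta$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:cal}]
By scaling, assume that $r=1$ and $B_1(0)\subset\Omega$. We construct a
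Lipschitz majorant of $\Psi_1+\Psi_2$ that nearly satisfies \eqref{iso}.

\textbf{Step 1: Lipschitz majorants.} Extend $\Psi_i$ to $\overline\Omega$ as an
upper semicontinuous concave function. For $x\in\R^N$ and $t\ge0$, let
\[
m_i(x,t)=\max\{\Psi_i(y):y\in\overline\Omega,\ |x-y|\le t\},
\]
with $\max\emptyset=-\infty$. This function is concave in $(x,t)$. Put
$\Lambda=4S$ and
\[
G_i(x)=\max_t\{m_i(x,t)-\Lambda t\},\qquad
\widetilde G_i(x)=\max_t\{m_i(x,t)-2\Lambda t\}.
\]
These functions are concave, with Lipschitz constants $\Lambda$ and $2\Lambda$.
Hence $t_i=(G_i-\widetilde G_i)/\Lambda$ is nonnegative and $3$-Lipschitz.

Fix $x$, and let $t'$ and $t''$ be maximizers for $G_i(x)$ and
$\widetilde G_i(x)$. Using each in the other maximum gives $t''\le t_i(x)\le t'$.
The concave function $m_i(x,t)-\Lambda t$ is at least $\widetilde G_i(x)$ at
$t''$ and at $t'$, and hence also at $t_i(x)$. That is,
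\begin{equation}\label{select}
m_i(x,t_i(x))\ge G_i(x).
\end{equation}
Let $G=\widetilde G_1+\widetilde G_2=G_1+G_2-\Lambda(t_1+t_2)$. It is concave and
$16S$-Lipschitz, tends to $-\infty$, and majorizes $\Psi_1+\Psi_2$ on $\Omega$.

\textbf{Step 2: The inequality on one cell.} Put $\theta=S^{-1/2}$. Let
$\mathcal Q$ be a nonempty set on which each of the functions
\begin{equation}\label{three}
G_1/\Lambda,\qquad G_2/\Lambda,\qquad t_1+t_2
\end{equation}
oscillates by at most $\theta$. Set $g_i=\inf_{\mathcal Q}G_i$ and
$T=\theta+\sup_{\mathcal Q}(t_1+t_2)$. For $x\in\mathcal Q$, inequality
\eqref{select} provides $y\in\overline\Omega$ with $|x-y|<T$ and
$\Psi_i(y)\ge g_i$. The point
\[
\frac x{1+T}=\frac1{1+T}\,y+\frac T{1+T}\,\frac{x-y}T
\]
lies in $\Omega$, and $\Psi_i\ge g_i/(1+T)$ there. The same is true for all
points near $x$. Thus $\mathcal Q\subset(1+T)K$, where $K\in\mathcal K$ is the
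interior of $\{\Psi_i\ge g_i/(1+T),\ i=1,2\}$. By \eqref{hyp} and
$g_1+g_2\le2S$,
\[
\Ch\big((1+T)K\big)\ge\frac{(g_1+g_2)_+}{(1+T)^2}\ge g_1+g_2-\Lambda T
\ge\sup_{\mathcal Q}G-4\Lambda\theta .
\]
By (F1), every compactly supported Lipschitz $\psi\ge0$ with support in
$\mathcal Q$ satisfies $\int|\nabla\psi|\ge\int(G-16\sqrt S)\psi$.

\textbf{Step 3: Summation.} Take the partition of unity on $\R$ by hat
functions whose supports have length $\theta$. Compose it with each function in
\eqref{three}, and form all triple products. We obtain a locally finite
Lipschitz partition of unity $(\zeta_j)$ on $\R^N$. Its supports are sets as in
Step~2, and $\sum_j|\nabla\zeta_j|\le(1+1+6)\cdot4/\theta=32\sqrt S$. Applying
Step~2 to each $\zeta_j\psi$ and summing, we see that $G-48\sqrt S$ satisfies
\eqref{iso}. Proposition~\ref{prop:cal}, with $\eta=16S$, gives $w$. For the
last assertion, take $\Psi_1=S=\Ch(\Omega)$ and $\Psi_2=0$.
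\end{proof}

\section{Sharp High-Dimensional Asymptotics}\label{sec:asym}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
There are five steps.

\textbf{Step 1: Normalization.} Put $\ell=1/\Ch(\Omega)$ and
$\lambda=(\ell\bar b)^{-1/(q-1)}$. Replace $u,h,a,b,f$ by
\[
\frac{u(\ell x)}{\ell\lambda},\quad\lambda^{-q}h(\lambda s),\quad
\ell^2a(\ell x),\quad\frac{b(\ell x)}{\bar b},\quad\frac{\ell f(\ell x)}\lambda .
\]
This preserves \eqref{E}, the constants $l_i$, and the quantities
$k,\omega,\Theta,u/U$. After a translation, we may therefore assume that
\begin{equation}\label{norm}
\Ch(\Omega)=\bar b=1,\qquad B_k(0)\subset\Omega,\qquad\omega=\bar aR .
\end{equation}
Since $h^*$ is comparable to $s^p$, the number $\bar aJ(K)$ is comparable to
the product of $\bar a/a_K$, $b_K^{1-p}$ and $\Ch(K)^p$. Each factor is at
least $1$. Choose points with $a(x_a)\ge\bar a/2$ and $b(x_b)\ge1/2$. The set
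$K_0=\frac13(\Omega+x_a+x_b)$ has $a_{K_0}\ge\bar a/6$, $b_{K_0}\ge1/6$ and
$\Ch(K_0)=3$. Consequently $c\le\bar aU\le C$, and
\begin{equation}\label{near}
J(K)\le2U\quad\Longrightarrow\quad a_K\ge c\bar a,\quad b_K\ge c,\quad\Ch(K)\le C .
\end{equation}

\textbf{Step 2: A Lagrange multiplier.} We claim that there is $y_*\in[c,C]$
with
\begin{equation}\label{mult}
y_*\Ch(K)\ge b_Kh(y_*)+Ua_K\quad\text{for all }K\in\mathcal K .
\end{equation}
Put $y_0=2\bar aU$ and $y_1=(2l_2/l_1)^{1/(q-1)}y_0$, and fix $K$. Suppose first
that $b_Kh(y_1)>y_1\Ch(K)$. Then the concave function $y\Ch(K)-b_Kh(y)$ attains
its maximum in $[0,y_1]$, and this maximum is at least $Ua_K$ by \eqref{U}. In
the opposite case,
\[
y_0\Ch(K)-b_Kh(y_0)\ge\Ch(K)\Big(y_0-\frac{y_1h(y_0)}{h(y_1)}\Big)
\ge\frac{y_0}2\ge Ua_K .
\]
Let $\mathcal S$ be the set of triples $(s,s',s'')$ such that $s\ge\Ch(K)$,
$0\le s'\le b_K$ and $0\le s''\le a_K$ for some $K\in\mathcal K$. It is convex,
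by (F3) and the concavity of the weights. We have shown that
$\max_{0\le y\le y_1}(sy-s'h(y)-s''U)\ge0$ on $\mathcal S$. The expression is
affine in the triple, and concave and continuous in $y$. The minimax theorem
gives one $y_*\in[0,y_1]$ that satisfies \eqref{mult}. Taking $K=K_0$ shows
that $y_*\ge c$.

\textbf{Step 3: The lower bound.} Let $\theta=C_1(k^{-1/2}+\omega)$, with $C_1$
large. Since $u_*\ge0$, we may assume that $\theta<1$. By \eqref{mult},
Theorem~\ref{thm:cal} applies to $\Psi_1=b\,h(y_*)/y_*$ and $\Psi_2=Ua/y_*$,
with $S\le C$. Together with its last assertion, it yields smooth $1$-Lipschitz
functions $w,w_1$ such that, in $\Omega$,
\[
y_*\Delta w\ge b\,h(y_*)+Ua-Ck^{-1/2},\qquad
\Delta w_1\ge1-Ck^{-1/2}\ge\tfrac12 .
\]
Put $y_2=(4l_2)^{-1/(q-1)}$, so that $h(y_2)\le y_2/4$, and let
$v=(1-\theta)y_*w+\theta y_2w_1$. Since $h$ is convex and increasing,
\[
\Delta v-b\,h(|\nabla v|)\ge(1-\theta)Ua-Ck^{-1/2}+\theta y_2/4 .
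\]
For fixed $x\in\Omega$, we have $a|v-v(x)|\le C\omega$ in $\Omega$. If $C_1$ is
large enough, $(1-\theta)U+v-v(x)$ is therefore a subsolution in
$C^2(\overline\Omega)$. Evaluating it at $x$ proves \eqref{lower}.

\textbf{Step 4: A sliding family of barriers.} Put $\eps=k^{-1/2}/2\le1/2$.
Choose $K$ with $J(K)\le(1+\eps)U$, so that \eqref{near} applies. Fix
$e_0\in E_K$ and set $x_\circ=(e_0+x_b)/3$.

Let $x=\delta x_\circ+(1-\delta)x'$ with $x'\in\Omega$. For $e\in E_K$ and
$t\in[0,1]$, define
\[
T_0e=(1-\delta)x'+\tfrac\delta3(e+x_b),\quad T_1e=(1-\eps)e,\quad
T_t=(1-t)T_0+tT_1 .
\]
Then $x\in T_0E_K$. Each $T_tE_K$ is homothetic to $E_K$ with ratio at least
$\delta/3$. By (F2), its principal curvatures have sum at most some
$\sigma_t\le C_\delta$, and we may take $\sigma_1=\Ch(K)/(1-\eps)$.

Let $|\zeta|\le\delta\sqrt k/4$. Both $3\zeta/\delta$ and $\zeta/\eps$ lie in
$B_k(0)$. By convexity and concavity, the points $T_te+\zeta$ form a compact
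subset of $\Omega$ on which $b\ge b_0:=\min\{\delta/6,b_K/2\}$. At the points
$T_1e+\zeta$ we also have
\begin{equation}\label{end}
a\ge(1-\eps)a_K,\qquad b\ge(1-\eps)b_K .
\end{equation}
Let $\Phi$ solve
\[
\Phi''=\eps\big(\Gamma+b_0h(\Phi')\big),\qquad\Phi(0)=\Phi'(0)=0 .
\]
Its derivative blows up at $\tau=\eps^{-1}\int_0^\infty(\Gamma+b_0h(y))^{-1}dy$.
Since $q>1$, we can fix $\Gamma=C_\delta$ so that $\tau\le\delta\sqrt k/4$.

\textbf{Step 5: The upper bound.} Let $v\in C^2(\Omega)$ be a subsolution, and
put
\[
\mathcal M(t)=\max\{v(T_te+\zeta)-\Phi(|\zeta|):e\in E_K,\ |\zeta|<\tau\}.
\]
This is the maximum in Lemma~\ref{lem:tube} for $E=T_tE_K$. At a maximum point,
with $y=|\nabla v|$, that lemma and the subsolution inequality give
\begin{equation}\label{touch}
(1-\eps)\,b\,h(y)+av\le\|f\|_\infty+\Gamma\eps+\sigma_ty .
\end{equation}

First take $t=1$. By \eqref{end}, \eqref{near} and the local Lipschitz bound
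for $h^*$,
\begin{align*}
av&\le\|f\|_\infty+\Gamma\eps+b_Kh^*\!\Big(\frac{\Ch(K)}{(1-\eps)^3b_K}\Big)\\
&\le a_KJ(K)+\|f\|_\infty+C_\delta\eps .
\end{align*}
Dividing by $a\ge(1-\eps)a_K\ge c/U$ gives
$\mathcal M(1)\le(1+C_\delta\Theta)U$.

Now let $t$ be arbitrary. If $\mathcal M(t)\ge0$, then $v\ge0$ at the maximum
point, and \eqref{touch} gives $y\le C_\delta(1+\|f\|_\infty)$. The function
$\mathcal M$ is Lipschitz, and $|\partial_tT_te|\le R$. Wherever $\mathcal M$ is
differentiable and positive, we therefore have
$|\mathcal M'|\le C_\delta(1+\|f\|_\infty)R$. Since $R=\omega/\bar a\le C\omega U$
and $\omega\le1$,
\[
v(x)\le\mathcal M(0)\le\mathcal M(1)_++C_\delta(1+\|f\|_\infty)\,\omega U
\le(1+C_\delta\Theta)U .
\]
This proves \eqref{upper}.

Finally, suppose that $\Omega$ is symmetric about a point $o$. Then $o$ is the
midpoint of $x_\circ$ and a point of $\Omega$. Hence
$\delta o+(1-\delta)\Omega\subset\Omega^{\delta/2}$, and $o$ may replace
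$x_\circ$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sharp}]
\textbf{Step 1: The exponent.} Define
\[
h(s)=\max\Big\{\frac{s^2}2,\ \sup_{j\ge1}\Big(16^js-\frac{16^{2j}}4\Big)\Big\}.
\]
This function is convex and lies between $s^2/2$ and $s^2$. Let $N=16^j$. Then
$h(s)\ge Ns-N^2/4$, with equality at $s=N$, so $U=h^*(N)=N^2/4$. Moreover,
\[
h(s)\le\max\{s^2/2+N^2/1024,\ Ns-N^2/4\}\quad\text{for }s\le3N/2 .
\]
Put $m=\sqrt N$, $\rho=|x|$ and $v=N\big(\rho^2/4+\rho^{m+1}/(m+1)\big)$. With
$Y=\frac12+\rho^{m-1}\in[\frac12,\frac32]$, we have
\[
|\nabla v|=N\rho Y,\qquad\Delta v=N^2Y+N(m-1)\rho^{m-1}.
\]
Thus $\Delta v-|\nabla v|^2/2\ge3N^2/8$. Treating $1-\rho\ge1/m$ and
$1-\rho\le1/m$ separately, we also find
\[
\Delta v-N|\nabla v|\ge\tfrac12N^2(1-\rho)+N(m-1)\rho^{m-1}\ge\tfrac14N^{3/2}.
\]
Hence $\Delta v-h(|\nabla v|)\ge U+N^{3/2}/4$. The oscillation of $v$ is at most
$N$. For each $x$, the function $U+N^{3/2}/4-N+v-v(x)$ is therefore a
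subsolution, which proves (i).

\textbf{Step 2: Bounded effective dimension.} Assume $0\in\Omega$. For $s>1$,
let $v_s=-\log\phi(\cdot/s)$. This function is smooth on $\overline\Omega$ and
convex by (F4), so
\begin{equation}\label{vs}
\Delta v_s=s^{-2}\lambda_1+|\nabla v_s|^2,\qquad
v_s(y)-v_s(x)\le\nabla v_s(y)\cdot(y-x).
\end{equation}
Put $v=(1-\omega)(v_s-v_s(x))$. Using $aR=\omega\Ch(\Omega)$ and
$\Ch(\Omega)^2\le4\lambda_1$, we obtain
\begin{align*}
\Delta v-|\nabla v|^2-av
&\ge(1-\omega)\big(s^{-2}\lambda_1+\omega|\nabla v_s|^2
-\omega\Ch(\Omega)|\nabla v_s|\big)\\
&\ge(1-\omega)s^{-2}\lambda_1-\omega\lambda_1 .
\end{align*}
Letting $s\downarrow1$ gives $au_*(x)\ge(1-2\omega)\lambda_1$. Since
$aU=\Ch(\Omega)^2/4$, Proposition~\ref{prop:k} gives (ii).
\end{proof}

\section{Stochastic Control and the Optimal Feedback}\label{sec:control}

\begin{proof}[Proof of Theorem~\ref{thm:control}]
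We use the normalization \eqref{norm}, with time rescaled accordingly. It
preserves $l_3$, and now $aU=h^*(1)$. Write
$\langle Y\rangle=\mathbb E\int_0^\infty ae^{-at}Y_t\,dt$.

\textbf{Step 1: Admissibility.} The feedback, set to zero where $\nabla u=0$, is
continuous in $\Omega$. It defines a diffusion, in the weak sense, up to the
exit time. Let $\tau_n$ be the exit time from $\{d>1/n\}$. It\^o's formula and
\eqref{E} give
\[
u(x)=\mathbb E\Big[e^{-a\tau_n}u(X_{\tau_n})
+\int_0^{\tau_n}e^{-at}\big(h^*(|\xi_t|)+f(X_t)\big)dt\Big].
\]
Both terms are nonnegative and $u$ is large. Hence $\tau_n\to\infty$ almost
surely, and the cost is at most $u(x)$.

Now let $\xi$ be any admissible control that costs at most $u(x)$. By
Theorem~\ref{thm:main},
\begin{equation}\label{cost}
\langle h^*(|\xi|)\rangle\le h^*(1)+C_\delta\Theta .
\end{equation}
For $v\in C^2(\overline\Omega)$, It\^o's formula gives
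\begin{equation}\label{ito}
\langle\Delta v(X)+\xi\cdot\nabla v(X)\rangle=a\,\langle v(X)-v(x)\rangle .
\end{equation}

\textbf{Step 2: The speed.} In \eqref{ito}, take the function from the last
assertion of Theorem~\ref{thm:cal}. This yields
\begin{equation}\label{speed}
\langle|\xi|\rangle\ge1-Ck^{-1/2}-\omega .
\end{equation}
Choose $\bar y$ with $h'(\bar y)=1$; then $c\le\bar y\le C$. Since $q\le2$, we
have $h''\le C$ on $[\bar y/2,\infty)$. Insert $y=\bar y+c_0(s-1)$, with a small
constant $c_0$, in the definition of $h^*(s)$. We get
\[
h^*(s)\ge h^*(1)+\bar y(s-1)+\tfrac12c_0(s-1)^2\quad\text{for all }s\ge0 .
\]
With \eqref{cost} and \eqref{speed}, this bounds both $\langle(|\xi|-1)^2\rangle$
and $\langle|\xi|-1\rangle$ by $C_\delta\Theta$. In particular,
$\langle|\xi|^2\rangle\le1+C_\delta\Theta$.

\textbf{Step 3: The direction.} Put $\xi'=\xi-a(X-x)$, so that
$|\xi'-\xi|\le\omega$. By \eqref{vs} and \eqref{ito},
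$\langle\Delta v_s+\xi'\cdot\nabla v_s\rangle\le0$. Completing the square gives
\[
\langle|\xi'+2\nabla v_s(X)|^2\rangle\le\langle|\xi'|^2\rangle-4s^{-2}\lambda_1
\le1+C_\delta\Theta-4s^{-2}\lambda_1 .
\]
We have $4\lambda_1\ge\Ch(\Omega)^2=1$. Let $s\downarrow1$, apply Fatou's lemma,
and use $|\xi'-\xi|\le\omega$ once more.
\end{proof}

\section{Applications}\label{sec:app}

We return to the domains considered in \cite{Covei}. Here $h$ and $\delta$ are
fixed, $\|f\|_\infty$ stays bounded, and $N\to\infty$. All estimates for $u$
hold in $\Omega^\delta$.

\subsection{Case Study 1: Distance Weights and the Safety Margin}

Let $a=a_0d^\alpha$ and $b=d^\beta$, with $a_0>0$ fixed and
$\alpha,\beta\in[0,1]$. Let $h(s)=s^q/q$, and put $m=\alpha+\beta(p-1)$. Each
$K\in\mathcal K$ is contained in $\{d>\inf_Kd\}$. Hence
\[
U=\frac1{p\,a_0}\,\inf_{0<t<r}t^{-m}\Ch(\{d>t\})^p .
\]
For balls, cubes and simplices, $\{d>t\}$ is homothetic to $\Omega$ with ratio
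$1-t/r$. The best margin is then $t=rm/(m+p)$, and, with $0^0=1$,
\begin{equation}\label{explicit}
U=\frac{(m+p)^{m+p}}{m^m\,p^{\,p+1}}\;\frac{\Ch(\Omega)^p}{a_0\,r^m}.
\end{equation}
In the unit ball, $\Ch(\Omega)=N$ and $u=(1+O(N^{-1/2}))U$.

\subsection{Case Study 2: The Portfolio Simplex}

Let $\Omega=\{x_i>0,\ \sum x_i<1\}$, so that $r=1/(N+\sqrt N)$ and $R=\sqrt2$.
The field with components $-e^{-Nx_i}$ has norm at most $\sqrt N$ and divergence
at least $N^2/e$. Therefore $\Ch(\Omega)\ge N^{3/2}/e$ and $k\ge\sqrt N/(2e)$.
For the data of Case Study~1, we obtain $u=(1+O(N^{-1/4}))U$, with $U$ given by
\eqref{explicit}.

\subsection{Case Study 3: The Inventory Cube}

Let $\Omega=(0,1)^N$ and $b=1$, and let $a\le1$ be constant. The cube is in
John's position and $\lambda_1=\pi^2N$. Proposition~\ref{prop:k} gives
$\Ch(\Omega)=2\pi\sqrt N\,(1+O(N^{-1/3}))$. For every $h$ as in
Assumption~\ref{A2}, it follows that
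\[
a\,u=\big(1+O(N^{-1/4}+a)\big)\,h^*\big(2\pi\sqrt N\big).
\]
Here $\omega$ is comparable to $a$, so this error bound tends to zero only if
$a\to0$ as well.

\section{Conclusion}

For concave weights and small $\Theta$, the cost of a convex state constraint
is given by the isoperimetric quantity \eqref{U}. The effective dimension
governs the error, with the optimal exponent $1/2$. Under the further
hypotheses of Theorem~\ref{thm:control}, the first Dirichlet eigenfunction
determines the optimal control to leading order. We have not settled the
following questions.

\begin{enumerate}
\item \textbf{Strong discounting.} What replaces \eqref{U} when $\omega$ is of
order one?
\item \textbf{Nonconcave weights.} What happens for $b=d^\beta$ with $\beta>1$,
or for $a=d^\alpha$ with $\alpha\notin[0,1]$?
\item \textbf{The calibration error.} Theorem~\ref{thm:sharp} concerns the
formula for $u$. Is the loss in Theorem~\ref{thm:cal} also optimal?
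\end{enumerate}

\end{document}
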